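\documentclass[10pt,twocolumn,aps,prl,a4paper]{revtex4-2}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\hf}{\tfrac12}
\newcommand{\tq}{\tfrac34}

\begin{document}

\title{The Reliability Function of a Quantum Channel\\ Can Exceed the Regularized Sphere-Packing Exponent}
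\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At high rates, the reliability function of a classical-quantum channel is given by the R\'enyi information in Petz's form. For unassisted classical communication over a general quantum channel, the regularization of this formula is achievable, and its optimality has been open. We show that it is not optimal in general. We exhibit a finite-dimensional channel whose reliability function strictly exceeds the regularized sphere-packing exponent at all rates sufficiently close to, and below, the capacity. At these rates we determine its reliability function exactly, through a fixed-point equation. The two exponents separate at third order in the distance to the capacity. For other channels of large dimension, their ratio at suitable rates exceeds any prescribed number below two. Thus the optimal error exponent cannot always be approached by treating long blocks of channel uses as a classical-quantum channel.
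\end{abstract}

\maketitle

Coding theorems for classical-quantum (CQ) channels are usually carried over to general quantum channels by regularization. One groups the channel uses into blocks, regards entangled states of a block as classical letters, and lets the block length grow. This gives the classical capacity~\cite{SW97,Holevo98}, where the limit cannot be dispensed with~\cite{Hastings09}. It was recently shown to give the strong converse exponent as well~\cite{MO17,CT26}. It is natural to expect the same for the reliability function, the best exponential decay rate of the error probability below the capacity.

For classical channels, random coding~\cite{Gallager} and sphere packing~\cite{SGB} determine this function above a critical rate. For CQ channels, Dalai~\cite{Dalai} proved the sphere-packing bound in terms of the Petz R\'enyi information. The matching lower bound was proved for pure outputs by Burnashev and Holevo~\cite{BH}, conjectured in general by Holevo~\cite{Holevo00}, and established by Li and Yang~\cite{LY} and by Renes~\cite{Renes24}.

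Less is known when codewords may be entangled. Cheng and Liu proved a one-shot random-coding bound, and deduced that the regularized Petz formula is achievable for every quantum channel~\cite[Theorem 6.2]{CL}. They list the converse as open~\cite[Table 3]{CL}. In the entanglement-assisted setting, Cheng and Berta~\cite{CB} found that the Petz R\'enyi information can be superadditive. Superadditivity makes regularization necessary, but does not tell whether it is sufficient.

In this letter, we show that for unassisted communication it is not sufficient, even arbitrarily close to the capacity. Our codewords are superpositions of branches with exponentially different weights, in which faint branches repair the errors of stronger ones. Each branch calls for its own R\'enyi order, whereas the regularized formula uses one order for all. For an explicit channel, we prove that such codewords attain the reliability function near the capacity.

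\emph{Communication with a quantum channel}---Let $\cN$ be a quantum channel between finite-dimensional systems $A$ and $B$. A code of size $M$ for $n$ uses consists of arbitrary states $\rho_1,\ldots,\rho_M$ of $A^n$ and a measurement $\{\Lambda_m\}$ on $B^n$. There is no feedback or shared entanglement. The average error probability is $1-\frac1M\sum_m\tr\Lambda_m\cN^{\ox n}(\rho_m)$, and $P_e^{(n)}(\cN,r)$ denotes its infimum over codes with $M\ge e^{nr}$. The reliability function is
\begin{equation}\label{eq:E}
E(\cN,r):=\limsup_{n\to\infty}\frac{-1}{n}\ln P_e^{(n)}(\cN,r).
\end{equation}
We write $C(\cN)$ for the classical capacity, $h$ for the binary entropy and $d(\cdot\|\cdot)$ for the binary relative entropy, all in nats. The standard estimates for types~\cite{Csiszar} are used without comment.

\emph{Regularized R\'enyi information}---For $0<\alpha<1$, the Petz divergence~\cite{Petz86} is $D_\alpha(\rho\|\sigma):=\frac{1}{\alpha-1}\ln\tr\rho^\alpha\sigma^{1-\alpha}$. It is nondecreasing in $\alpha$.

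\begin{definition}\label{def:sp}
Let $I_\alpha(\cN):=\sup\min_{\sigma_B}D_\alpha(\rho_{RB}\|\rho_R\ox\sigma_B)$, where the supremum is over all states $\rho_{RB}=\sum_jq_j\proj{j}\ox\cN(\rho_j)$. Put $I_\alpha^\infty(\cN):=\lim_n\frac1nI_\alpha(\cN^{\ox n})$. The regularized sphere-packing exponent is
\begin{equation}\label{eq:sp}
\Esp(\cN,r):=\sup_{0<\alpha<1}\frac{1-\alpha}{\alpha}\left[I_\alpha^\infty(\cN)-r\right].
\end{equation}
\end{definition}

By superadditivity, the limit exists and is a supremum. The achievable exponent of~\cite{CL} is Eq.~\eqref{eq:sp} restricted to $\alpha\ge\frac12$. The direct extension of the theorem of~\cite{LY} would state that $E\le\Esp$, with equality above a critical rate.

\emph{A family of channels}---Let $W(s,y|x)$ be a conditional distribution on finite alphabets $\cS,\cY,\cX$. Let $B=\bigoplus_yB_y$, and fix orthonormal vectors $\ket{x,s,y}\in B_y$, one for each triple with $W(s,y|x)>0$. Define the Kraus operators
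\[
V_s:=\sum_{x,y}\sqrt{W(s,y|x)}\,\ket{x,s,y}\bra{x}.
\]
We call $s$ the \emph{record}, since it is what the environment learns about $x$. Let $\cG$ be the set of unitaries $\bigoplus_y\pm G_y$, with independent signs and with $G_y$ a discrete Weyl operator on $B_y$. The input consists of a register with basis $\{\ket x\}$ and a register with basis $\{\ket G\}_{G\in\cG}$, and
\begin{equation}\label{eq:family}
\cN(\rho):=\sum_{G,s}GV_s\bra G\rho\ket GV_s^\dagger G^\dagger .
\end{equation}
This is a blockwise version of Shor's covariant extension~\cite{Shor04}.

Our main example $\cN_*$ has binary alphabets, block dimensions $|B_0|=64$ and $|B_1|=2$, and
\begin{align*}
W(0,0|0)&=\hf, & W(1,1|0)&=\hf,\\
W(1,0|1)&=\tfrac14, & W(1,1|1)&=\tq .
\end{align*}
With $x=0$ it resembles an erasure channel, in which five bits are lost when $y=1$. The letter $x=1$ loses them more often. However, it leaves the record $s=1$ even when nothing is lost.

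Put $C:=\frac72\ln2$ and $L:=5\ln2$. A joint type of $(x^n,s^n,y^n)$ is a point $(\delta,a,b)\in[0,1]^3$. Here $\delta$ is the frequency of $x=1$, while $a$ and $b$ are the frequencies of $y=1$ given $x=0$ and $x=1$. The frequencies of $s=1$ and of $y=1$ are
\[
w:=(1-\delta)a+\delta,\qquad t:=(1-\delta)a+\delta b .
\]
To such a point we attach the costs and the information
\begin{align*}
\bar D(\delta,a)&:=(1-\delta)\,d(a\|\hf),\\
D(\delta,a,b)&:=\bar D(\delta,a)+\delta\,d(b\|\tq),\\
i(\delta,a,b)&:=C-L(t-\hf)+h(t)-h(w).
\end{align*}
For a function $U\ge0$ on $[0,1]$, define
\begin{align}
v_{r,U}(\delta)&:=\inf_{a,b}\{D(\delta,a,b):\ i(\delta,a,b)+U(w)\le r\},\label{eq:v}\\
(\cF_rU)(w)&:=\sup_{(1-\delta)a+\delta=w}\left[v_{r,U}(\delta)-\bar D(\delta,a)\right]_+,\label{eq:F}
\end{align}
where $[\,\cdot\,]_+$ is the positive part.

\emph{Main results}---The first theorem gives the reliability function of $\cN_*$ near its capacity and separates it from Eq.~\eqref{eq:sp}.

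\begin{theorem}\label{thm:main}
The capacity of $\cN_*$ is $C$. For all $r<C$ sufficiently close to $C$, the iterates of $\cF_r$ starting from $U=0$ converge uniformly to a fixed point $U_r$, the limit in Eq.~\eqref{eq:E} exists, and
\begin{equation}\label{eq:exact}
E(\cN_*,r)=v_{r,U_r}(0)>\Esp(\cN_*,r).
\end{equation}
More precisely, as $u:=(C-r)/L$ decreases to zero,
\begin{align}
E(\cN_*,r)&=2u^2+\frac{8}{3L}u^3+o(u^3),\label{eq:cubicE}\\
\Esp(\cN_*,r)&\le2u^2+\frac{2}{L}u^3+O(u^4).\label{eq:cubicsp}
\end{align}
\end{theorem}

The second theorem shows that the discrepancy can be of the same order as the exponent itself.

\begin{theorem}\label{thm:two}
For every $\eta>0$ there is a constant $c_\eta$ with the following property. For every $R>0$, some finite-dimensional channel $\cN$ with $C(\cN)\ge R$ satisfies
\begin{align*}
E(\cN,r)&\ge(1-\eta)[C(\cN)-r]-c_\eta,\\
\Esp(\cN,r)&\le\hf[C(\cN)-r]+c_\eta
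\end{align*}
for all $r\in[C(\cN)-R,\,C(\cN)]$.
\end{theorem}

Any finite set of input states for $k$ uses of $\cN$ defines a CQ channel. By Dalai's bound~\cite{Dalai}, its error exponent per use of $\cN$ is at most $\Esp(\cN,r)$. So wherever $E>\Esp$, codes of this kind stay a fixed distance from optimal, however large the fixed block length $k$ is.

The mechanism is as follows. Given the record $s^n$, a pure input produces a pure output. A codeword with $x^n=0^n$ fails when the record contains too many ones. Now add a faint branch in which some letters equal $1$. This branch produces the dangerous records much more easily, and it then loses fewer bits. Conditioned on such a record, the faint branch dominates the output vector, which can therefore be decoded. The faint branch has errors of its own, which a still fainter branch repairs. In Eqs.~\eqref{eq:v} and \eqref{eq:F}, $v_{r,U}(\delta)$ is the exponent of the branch of type $\delta$, and $U(w)$ is the rate gained by repair.

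The proof of Theorem~\ref{thm:main} has three ingredients, which we state first. Theorem~\ref{thm:two} needs only the first of them, and is proved in Appendix D.

\emph{Reduction to a classical random variable}---Consider a channel of the form \eqref{eq:family}. A distribution $p$ on $\cX^n$ defines the joint law $P(x^n,s^n,y^n):=p(x^n)W^n(s^n,y^n|x^n)$. Let $Q$ be the law of $s^n$, let $\cT(y^n)$ be the type class of $y^n$, and put
\[
K(y^n):=|\cT(y^n)|\prod_{j}|B_{y_j}|,\qquad Z:=Q(s^n)K(y^n).
\]
We write $N_n:=(n+1)^{|\cS|+|\cY|}$.

\begin{lemma}\label{lem:red}
Let $0<\gamma<1$ and $z>0$.

(a) For some $p$,
\[
I_{1-\gamma}(\cN^{\ox n})\le-\gamma^{-1}\ln\EE Z^{-\gamma}+\ln N_n .
\]

(b) If a code of size $M$ has error probability $P_e$, then for some $p$,
\[
P[Z\le z]\le2\left(P_e+N_nz/M\right).
\]

(c) Let $p$ be permutation invariant, and put $\Phi:=\EE\min\{1,\sqrt{z/Z}\}$. For every $M$ there is a code of size $M$ with
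\[
P_e\le8N_n^3\,\Phi\,(1+M\Phi/z).
\]
\end{lemma}

Thus the R\'enyi information is controlled by a moment of $Z$, and the error probability by its lower tail. The proof is in Appendix A.

\emph{Properties of the fixed point}---We return to $\cN_*$. Let $\varepsilon>0$ be small. Call $r$ \emph{admissible} if $0<C-r\le L\varepsilon$, and call $(\delta,a,b)$ \emph{central} if $\delta\le\sqrt\varepsilon$ and $|a-\frac12|\le\sqrt\varepsilon$. In the next lemma and wherever it is applied, $o(1)$ tends to zero with $\varepsilon$, uniformly in all other variables. Constants in $O(\cdot)$ are absolute.

\begin{lemma}\label{lem:fix}
For small $\varepsilon$ and admissible $r$, the iterates in Theorem~\ref{thm:main} converge uniformly to a fixed point $U_r$, and $v_r:=v_{r,U_r}$ is continuous. With $f_r:=i+U_r(w)-r$, the following hold.

(i) Among central points, raising $a$ by $\eta$ lowers $f_r$ by at least $2\eta$ and changes $D$ by $o(1)\eta$.

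(ii) If $a\ge\frac12$ and $\max\{\delta,a-\frac12\}\ge40\varepsilon$, then $f_r(\delta,a,\frac34)<-\varepsilon$. In particular, $v_r(\delta)=0$ for $\delta\ge40\varepsilon$. For $\delta\le40\varepsilon$ we have $v_r(\delta)=O(\varepsilon^2)$, and the infimum in Eq.~\eqref{eq:v} is attained with $\frac12\le a\le\frac12+O(\varepsilon)$.

(iii) If $\delta\le40\varepsilon$ and $r'\in[r-\delta\ln2,\,r]$ is admissible, then $v_{r'}(\delta)\le v_r(0)$.

(iv) Let $\delta\le40\varepsilon$, $a_0\le\frac12+40\varepsilon$ and $w_0:=(1-\delta)a_0+\delta$. There is $(a,b)$ with $a\ge a_0$, $a=\frac12+O(\varepsilon)$, $f_r(\delta,a,b)\le0$ and
\[
D(\delta,a,b)-\bar D(\delta,a_0)\le U_r(w_0).
\]

(v) $v_r(0)=2u^2+\left(\frac{8}{3L}+o(1)\right)u^3$.
\end{lemma}

The proof is in Appendix B.

\emph{Branches of an arbitrary codeword}---The upper bounds must cover all entangled inputs. The key observation is that a branch which repairs a widely spread set of records has widely spread records itself.

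Let $(p_n)$ be any sequence of distributions, indexed by infinitely many $n$. For each $n$, some type of $x^n$ has probability at least $1/(n+1)$. Pass to a subsequence along which these types converge to some $\delta_0$, and put
\[
J:=h\left(\tfrac{1+\delta_0}{2}\right)-(1-\delta_0)\ln2\ \in[0,\delta_0\ln2].
\]
Since $h\le\ln2=L/5$, we have
\begin{equation}\label{eq:J}
J+i(\delta_0,\hf,\tq)\le C-L\delta_0/20 .
\end{equation}
Call $(\delta,a,\omega)$ \emph{realized} if, along a further subsequence, there are probability distributions $\pi_n$ on pairs $(x^n,s^n)$ with the following properties. Each $\pi_n$ is supported on one joint type, these types converge to $(\delta,a)$, and, uniformly in $(x^n,s^n)$,
\begin{align}
\pi_n(x^n,s^n)&\le e^{n\omega+o(n)}P(x^n,s^n),\label{eq:dom}\\
\pi_n(s^n)&\le e^{n[J-h(w)]+o(n)}.\label{eq:spread}
\end{align}

\begin{lemma}\label{lem:branch}
(a) The triple $(\delta_0,\frac12,0)$ is realized. Every realized triple has $\omega\ge\bar D(\delta,a)\ge0$.

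(b) If $(\delta,a,\omega)$ is realized and $a'\ge a$, then $(\delta,a',\omega+\bar D(\delta,a')-\bar D(\delta,a))$ is realized.

(c) Suppose $P[Z\le e^{n\theta}]\le e^{-n\beta+o(n)}$. If $(\delta,a,\omega)$ is realized and $\omega+\delta\,d(b\|\frac34)<\beta$, then there is a realized triple $(\delta',a',\omega')$ with the same $w$ and with $\omega'=J+i(\delta,a,b)-\theta$.
\end{lemma}

The proof is in Appendix C.

\emph{Proof of Theorem~\ref{thm:main}}---The capacity is computed at the end of Appendix A. Fix a small $\varepsilon$, let $0<u\le\varepsilon/6$, and put $E_*:=v_r(0)$.

We first show that $E_*$ is achievable. Let $p$ be uniform within each type class, and give the class of type $\delta$ a weight proportional to $e^{nv_r(\delta)}$. By Lemma~\ref{lem:fix}(ii) and (iii), $\max v_r=E_*$. Hence the joint type $(\delta,a,b)$ has probability
\[
e^{-n[E_*-v_r(\delta)+D]+o(n)} .
\]
Take $z=e^{n(r-E_*)}$ in Lemma~\ref{lem:red}(c). Types with $D\ge v_r(\delta)$ contribute at most $e^{-nE_*+o(n)}$ to $\Phi$.

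For any other type, Eq.~\eqref{eq:F} gives $U_r(w)\ge v_r(\delta)-D>0$. Approximate the maximizer in Eq.~\eqref{eq:F} by a type with the same $w$. The uniform continuity of $v_r$ then gives
\[
Q(s^n)\ge e^{-n[E_*-U_r(w)+h(w)]-o(n)} .
\]
Since $K=e^{n[i+h(w)]+o(n)}$, this means $Z\ge ze^{nf_r-o(n)}$. By Lemma~\ref{lem:fix}(ii), such a type has $\delta<40\varepsilon$, $a=\frac12+O(\varepsilon)$ and $0<f_r=O(\varepsilon)$. Raising $a$ by $f_r/2$ makes it feasible in Eq.~\eqref{eq:v}. So $v_r(\delta)\le D+f_r/2$ by Lemma~\ref{lem:fix}(i), and this type also contributes at most $e^{-nE_*+o(n)}$. With $M=\lceil e^{nr}\rceil$ we get $M\Phi/z\le e^{o(n)}$, and therefore $P_e^{(n)}(\cN_*,r)\le e^{-nE_*+o(n)}$.

For the converse, suppose that $P_e^{(n)}(\cN_*,r)<e^{-nE'}$ for infinitely many $n$, with $E'>E_*$. As $E_*=O(u^2)$, we may assume $E'\le Lu/20$. Lemma~\ref{lem:red}(b) provides distributions $p_n$ for which Lemma~\ref{lem:branch}(c) applies with $\theta=r-E'$ and $\beta=E'$. Apply it to $(\delta_0,\frac12,0)$ with $b=\frac34$. Then $\omega'\ge0$ and Eq.~\eqref{eq:J} give $\delta_0\le21u$. Hence $r':=r-J$ is admissible. Define
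\[
\Delta:=\sup\left[E'-\omega-U_{r'}(w)\right]_+\le\varepsilon,
\]
where the supremum is over all realized triples.

Let $(\delta,a_0,\omega)$ be realized and let $a\ge a_0$. We claim that $f_{r'}(\delta,a,b)<-\Delta$ implies
\begin{equation}\label{eq:star}
E'-\omega\le D(\delta,a,b)-\bar D(\delta,a_0).
\end{equation}
Otherwise, Lemma~\ref{lem:branch}(b) followed by (c) produces a realized triple with
\[
E'-\omega'=r'-i(\delta,a,b)>U_{r'}(w)+\Delta,
\]
contrary to the definition of $\Delta$.

If $\max\{\delta,a_0-\frac12\}\ge40\varepsilon$, take $a=\max\{a_0,\frac12\}$ and $b=\frac34$. Lemma~\ref{lem:fix}(ii) and Eq.~\eqref{eq:star} give $E'-\omega\le0$. Otherwise, take $(a,b)$ from Lemma~\ref{lem:fix}(iv) at rate $r'$, and raise $a$ by slightly more than $\Delta$. Lemma~\ref{lem:fix}(i) and Eq.~\eqref{eq:star} give $E'-\omega\le U_{r'}(w_0)+\Delta/2$. Thus $\Delta\le\Delta/2$, so $\Delta=0$.

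Finally, apply Eq.~\eqref{eq:star} to $(\delta_0,\frac12,0)$, using a minimizer for $v_{r'}(\delta_0)$ with $a$ raised by an arbitrarily small amount. With Lemma~\ref{lem:fix}(iii) this gives $E'\le v_{r'}(\delta_0)\le E_*$, a contradiction. So the limit in Eq.~\eqref{eq:E} exists and equals $E_*$. Since $U_r$ does not depend on $\varepsilon$, Eq.~\eqref{eq:cubicE} follows from Lemma~\ref{lem:fix}(v).

It remains to bound $\Esp$. Put $\chi:=I^\infty_{1-\gamma}(\cN_*)$ and $g:=\gamma L/4$. We show that, as $g\to0$,
\begin{equation}\label{eq:chi}
\chi\le C-\hf Lg-\tfrac32g^2+O(g^3).
\end{equation}
We may assume
\begin{equation}\label{eq:assume}
\chi\ge C-\hf Lg-2g^2 .
\end{equation}
Take $p_n$ from Lemma~\ref{lem:red}(a). By Markov's inequality, $P[Z\le e^{n\theta}]\le e^{-n\gamma(\chi-\theta)+o(n)}$ for every $\theta$. Use Lemma~\ref{lem:branch}(c) with $b=\frac34$ and $\theta=\chi-\omega/\gamma-g^3$. Every realized $(\delta,a,\omega)$ then has a realized successor with the same $w$ and with
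\begin{equation}\label{eq:succ}
0\le\omega'=J+i(\delta,a,\tq)-\chi+\frac{L\omega}{4g}+g^3 .
\end{equation}
For $(\delta_0,\frac12,0)$, this and Eqs.~\eqref{eq:J} and \eqref{eq:assume} give $\delta_0=O(g)$.

Now raise $a$ from $\frac12$ to $\frac12+g$, so that $\omega\le2g^2+O(g^4)$. At this point $|h(t)-h(w)|=O(g)\delta_0$, and hence
\[
J+i\le C-Lg-L\delta_0\left(\tfrac1{20}-O(g)\right).
\]
The successor $(\delta_1,\frac12+A,\omega_1)$ therefore satisfies
\begin{equation}\label{eq:first}
\omega_1+L\delta_0/40\le C-\hf Lg-\chi+O(g^3).
\end{equation}
By Eq.~\eqref{eq:assume}, $\omega_1$, $\delta_0$ and $J$ are all $O(g^2)$. The successor has $w=\frac12+g+O(g^2)$, $\delta_1\le w$ and $\bar D(\delta_1,\frac12+A)\le\omega_1$. It follows that $A=O(g)$ and $\delta_1=2(g-A)+O(g^2)$. In particular, $A\le g+O(g^2)$.

Raise $A$ to $\max\{A,g\}$. This gives a realized triple with
\begin{align*}
\omega_2&=\omega_1+2g^2-2A^2+O(g^3),\\
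i&=C-L(g+\delta_1/4)+O(g^2).
\end{align*}
Equations~\eqref{eq:succ} and \eqref{eq:assume} for this triple yield $\omega_2\ge2g^2+g\delta_1-O(g^3)$. Hence
\[
\omega_1\ge2A^2+2g(g-A)-O(g^3)\ge\tfrac32g^2-O(g^3),
\]
and Eq.~\eqref{eq:first} gives Eq.~\eqref{eq:chi}.

For small $u$, Eq.~\eqref{eq:chi} shows that $\chi<r$ at $g=3u$. By monotonicity in the order, only $g\le3u$ can contribute a positive term to Eq.~\eqref{eq:sp}. For such $g$,
\begin{multline*}
\frac{\gamma}{1-\gamma}(\chi-r)\le2u^2-2(g-u)^2\\
+\frac{16g^2u-14g^3}{L}+O(u^4).
\end{multline*}
The fraction on the right is $2u^3/L+O(u^2|g-u|)$. Maximizing over $g$ gives Eq.~\eqref{eq:cubicsp}, and with it the strict inequality in Eq.~\eqref{eq:exact}.
\qed

\emph{Discussion}---We have shown that the high-rate formula for CQ channels does not extend to all quantum channels by regularization. The achievable exponent of~\cite{CL} can be suboptimal throughout an interval ending at the capacity, and admitting the orders $\alpha<\frac12$ does not turn it into an upper bound. In this respect the reliability function differs from the capacity and from the strong converse exponent.

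Our channels were designed for the purpose, and we have not estimated the length of the interval in Theorem~\ref{thm:main}. We do not know whether familiar channels, such as amplitude damping, show the same effect. The mechanism needs more than one output block, so the regularized formula may still be correct for irreducibly covariant channels.

The reliability function of a general quantum channel remains undetermined. Any formula for it must reduce to Eqs.~\eqref{eq:v} and \eqref{eq:F} for $\cN_*$ near the capacity. It would also be interesting to know whether the factor two in Theorem~\ref{thm:two} can be exceeded.

\section*{Appendices}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\emph{Appendix A: proof of Lemma~\ref{lem:red}}---In this appendix $x,s,y$ denote sequences of length $n$, and $\Pi_y$ projects onto $B_{y_1}\ox\cdots\ox B_{y_n}$. Every output of $\cN^{\ox n}$ is a mixture of states $G\rho_\psi G^\dagger$. Here $G$ is a tensor product of elements of $\cG$, $\psi$ is a pure state of the $x$ registers, and
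\[
\rho_\psi:=\sum_sV_s\proj\psi V_s^\dagger=\sum_sQ(s)\proj{\phi_s}
\]
with $p(x)=|\psi(x)|^2$. The vectors $\phi_s$ with $Q(s)>0$ are orthonormal, and $\bra{\phi_s}\Pi_y\ket{\phi_s}=P(y|s)$.

Let $N\le N_n$ be the number of types of $y$, and put
\[
\sigma:=\frac1N\sum_y\frac{\Pi_y}{K(y)} .
\]
This state commutes with every $G$. It plays the role of the universal symmetric state in~\cite{Hayashi09,LY}.

(a) We have $\tr\rho_\psi^{1-\gamma}\sigma^\gamma=N^{-\gamma}\,\EE Z^{-\gamma}$. The function $\rho\mapsto\tr\rho^{1-\gamma}\sigma^\gamma$ is concave, so on every output it is at least $N^{-\gamma}\min_p\EE Z^{-\gamma}$. Now use $\sigma$ in Definition~\ref{def:sp}.

(b) Average the quantity
\[
\tr G\rho_\psi G^\dagger(\openone-\Lambda_m)+Nz\tr\sigma\Lambda_m
\]
over the messages and over the components of their outputs. The result is $P_e+Nz/M$, so some component has at most this value. The Nussbaum--Szko{\l}a inequality~\cite{NS,ANSV} states that
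\[
\tr X(\openone-\Lambda)+\tr Y\Lambda\ge\frac12\sum_{j,k}\min\{\lambda_j,\mu_k\}\,|\langle\xi_j|\zeta_k\rangle|^2
\]
for $0\le\Lambda\le\openone$ and positive semidefinite operators with spectral decompositions $X=\sum_j\lambda_j\proj{\xi_j}$ and $Y=\sum_k\mu_k\proj{\zeta_k}$. For $X=G\rho_\psi G^\dagger$ and $Y=Nz\sigma$, the right side equals $\frac12\EE\min\{1,z/Z\}$, which is at least $\frac12P[Z\le z]$.

(c) We derive an analogue of the random-coding union bound~\cite{PPV} by sequential decoding~\cite{GLM,Sen}. Let $\psi(x)=\sqrt{p(x)}$. Encode message $m$ as $\psi$ together with an independent, uniformly random $G_m$, and write $\phi_{m,s}:=G_m\phi_s$. By permutation invariance, $Q$ takes at most $N_n$ positive values, which we call levels. For a level $q$, define
\begin{align*}
A_q&:=\sum_m\sum_{s:Q(s)\ge q}\proj{\phi_{m,s}},\\
\Lambda^q_{m,s}&:=4(\openone+A_q)^{-1}\proj{\phi_{m,s}}(\openone+A_q)^{-1}.
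\end{align*}
The operators $\Lambda^q_{m,s}$ with $Q(s)\ge q$ sum to $\Sigma_q:=4A_q(\openone+A_q)^{-2}\le\openone$. The receiver performs these measurements in decreasing order of $q$. An outcome $(m,s)$ ends the procedure with the decision $m$. The remaining outcome has Kraus operator $\sqrt{\openone-\Sigma_q}$.

Suppose that $\phi=\phi_{m,s}$ is received, with $Q(s)=q$. Put $A':=A_q-\proj\phi$ and
\begin{align}
\nu&:=\bra\phi A'(\openone+A')^{-1}\ket\phi\nonumber\\
&\phantom{:}=\min_{\phi'}\left\{\|\phi-\phi'\|^2+\bra{\phi'}A'\ket{\phi'}\right\}.\label{eq:var}
\end{align}
For $q'>q$ we have $A_{q'}\le A'$, so operator monotonicity gives $\bra\phi\Sigma_{q'}\ket\phi\le4\nu$. Consequently $\|\sqrt{\openone-\Sigma_{q'}}\,\phi-\phi\|\le2\sqrt\nu$. At level $q$, the rank-one inversion formula gives
\[
\bra\phi\Lambda^q_{m,s}\ket\phi=\frac{4(1-\nu)^2}{(2-\nu)^2}\ge1-2\nu .
\]
Up to and including level $q$, the unnormalized vector entering the $j$th measurement is within $2(j-1)\sqrt\nu$ of $\phi$. An unwanted outcome therefore occurs there with probability at most $4j^2\nu$. The error probability is at most $4N_n^3\nu$.

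Next, average over $G_{m'}$ for $m'\ne m$. Each such message contributes $\sum_yc_y\Pi_y$ to the mean of $A'$, where
\[
c_y=\frac{1}{\tr\Pi_y}\sum_{s':Q(s')\ge q}P(y|s').
\]
By permutation invariance, $c_y$ is constant on $\cT(y)$. Averaging over this class gives
\[
c_y\le\Psi(qK(y)),\qquad\Psi(z'):=\EE\left[Z^{-1}\mathbf 1\{Z\ge z'\}\right].
\]
The contribution of message $m$ to $A'$ is a projector that annihilates $\phi$. Its expectation in $\phi'$ is thus at most $\|\phi-\phi'\|^2$. In Eq.~\eqref{eq:var}, let $\phi'$ be the projection of $\phi$ onto the blocks with $M\Psi(qK(y))\le1$. Averaging also over $s$, we find a code with
\[
P_e\le8N_n^3\,\EE\min\{1,M\Psi(Z)\}.
\]
For $z'\ge z$ we have $\Psi(z')\le\Phi/\sqrt{zz'}$. Hence the last expectation is at most $\Phi(1+M\Phi/z)$.
\qed

We can now compute $C(\cN_*)$. The letter $0$ with a uniformly random $G$ has Holevo information $C$. Conversely, let $\tau$ be the equal mixture of the maximally mixed states of $B_0$ and $B_1$. The relative entropy of $G\rho_\psi G^\dagger$ to $\tau^{\ox n}$ is $\sum_j\EE\ln(2|B_{y_j}|)-H(s)$, where $H$ is the Shannon entropy. Replacing $H(s)$ by the smaller quantity $H(s|x)$ gives $\frac72\ln2$ for each letter $0$ and $\frac{13}4\ln2$ for each letter $1$. By convexity, the Holevo information of $\cN_*^{\ox n}$ is at most $nC$. So $C(\cN_*)=C$ by~\cite{SW97,Holevo98}.

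\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\emph{Appendix B: proof of Lemma~\ref{lem:fix}}---Let $\mathcal U$ be the set of $1$-Lipschitz functions $U:[0,1]\to[0,\varepsilon]$, with the uniform norm. For $U\in\mathcal U$ and admissible $r$, put $f:=i+U(w)-r$. We call a point feasible if $f\le0$. At central points,
\begin{equation}\label{eq:der}
\partial_ai=-L+o(1),\quad\partial_bi=O(\delta),\quad\partial_aD=o(1).
\end{equation}
As $L>3$, statement (i) holds for every such $U$.

For $a\ge\frac12$, convexity gives $h(t)-h(w)\le d(w\|\frac12)\le(2w-1)\ln2$. Therefore
\begin{align*}
i(\delta,a,\tq)&\le C-L\left[\tfrac35(1-\delta)(a-\hf)+\tfrac1{20}\delta\right]\\
&\le C-\tfrac{L}{20}\max\{\delta,a-\hf\}.
\end{align*}
This proves the first part of (ii). For $\delta\le40\varepsilon$, the point $(\delta,\frac12+3\varepsilon,\frac34)$ is feasible by (i). So $v_{r,U}(\delta)=O(\varepsilon^2)$. Minimizers exist by compactness, and they have $a=\frac12+O(\varepsilon)$. We show below that $a\ge\frac12$ when $U=U_r$.

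A small change of $\delta$, $r$ or $U$ can be compensated by raising $a$. Hence $v_{r,U}$ is continuous, and
\begin{equation}\label{eq:contr}
\|v_{r,U}-v_{r',U'}\|\le o(1)\left(\|U-U'\|+|r-r'|\right).
\end{equation}
The bracket in Eq.~\eqref{eq:F} is positive only if $\delta<40\varepsilon$ and $a=\frac12+O(\varepsilon)$. There its derivative with respect to $w$, at fixed $\delta$, is $o(1)$. Thus $\cF_rU=O(\varepsilon^2)$, and $\cF_rU$ is $o(1)$-Lipschitz. By Eq.~\eqref{eq:contr}, $\cF_r$ is a contraction of $\mathcal U$. Its iterates converge to a fixed point $U_r$, which is $o(1)$-Lipschitz and satisfies $\|U_r-U_{r'}\|\le o(1)|r-r'|$.

For (iii), let $a$ attain $v_r(0)$. Then
\[
i(\delta,a,\tq)=i(0,a,\tq)-(L/4+o(1))\delta,
\]
whereas $r-r'\le L\delta/5$. By the two Lipschitz bounds just obtained, $f_{r'}(\delta,a,\frac34)\le0$. Hence $v_{r'}(\delta)\le(1-\delta)v_r(0)$.

For (iv) and (v) we need the shape of $v_r$ and $U_r$. The function $i(\delta,\frac12,\frac34)$ equals $C$ at $\delta=0$, has derivative $-L/4+o(1)$ for $\delta\le\sqrt\varepsilon$, and is below $r$ for $\delta\ge40\varepsilon$. So it crosses $r$ exactly once, at $\delta_*=(4+o(1))u$. Put
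\[
\xi:=\frac{\delta_*-\delta}{2},\quad\zeta:=\frac{1+\delta_*}{2}-w,\quad A:=a-\frac12,
\]
so that $\xi-\zeta=(1-\delta)A$. Suppose that $U\in\mathcal U$ satisfies
\begin{equation}\label{eq:inv}
U(w)\le[\zeta]_+^2\quad\text{for all }w.
\end{equation}

If $\xi\le0$, then $(a,b)=(\frac12,\frac34)$ is feasible, so $v_{r,U}(\delta)=0$. Let $\xi>0$, and consider points with $D\le\xi^2$. Pinsker's inequality gives $A=O(\xi)$ and $\delta|b-\frac34|\le\sqrt\delta\,\xi=o(1)\xi$. By Eqs.~\eqref{eq:der} and \eqref{eq:inv}, these points have
\begin{equation}\label{eq:f}
f=L\left(\hf\xi-A\right)+o(1)\xi .
\end{equation}
Since $\bar D=(2+o(1))A^2$, it follows that
\begin{equation}\label{eq:shape}
v_{r,U}(\delta)=\left(\hf+o(1)\right)\xi^2 .
\end{equation}
Moreover, every minimizer satisfies
\begin{equation}\label{eq:min}
A=\left(\hf+o(1)\right)\xi,\qquad\delta\,d(b\|\tq)=o(1)\xi^2 .
\end{equation}

Pinsker's inequality also gives $\bar D\ge2(\xi-\zeta)^2$ everywhere. For $\zeta\ge0$, the expression $\frac12\xi^2-2(\xi-\zeta)^2$ has its maximum $\frac23\zeta^2$ at $\xi=\frac43\zeta$. Thus Eq.~\eqref{eq:shape} implies
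\begin{equation}\label{eq:Ushape}
(\cF_rU)(w)\le\left(\tfrac23+o(1)\right)[\zeta]_+^2 .
\end{equation}
For $0\le\zeta\le\frac38\delta_*$, the choice $\xi=\frac43\zeta$ corresponds to $\delta\ge0$, so Eq.~\eqref{eq:Ushape} then holds with equality. In particular, $\cF_r$ preserves Eq.~\eqref{eq:inv}. That condition holds for $U=0$, and hence for $U_r$. So Eqs.~\eqref{eq:f}--\eqref{eq:Ushape} apply to $U_r=\cF_rU_r$. This also completes (ii).

To prove (iv), let $(a_*,b_*)$ attain $v_r(\delta)$. If $a_0\le a_*$, this point works by Eq.~\eqref{eq:F}. If $a_0>a_*$ and $f_r(\delta,a_0,\frac34)\le0$, take $(a_0,\frac34)$. By (i), these two cases cover $\xi\le0$. In the remaining case, (i) and Eqs.~\eqref{eq:f} and \eqref{eq:min} force $a_0-\frac12=(\frac12+o(1))\xi$. The value of $\zeta$ at $w_0$ is then $(\frac12+o(1))\xi\le\frac38\delta_*$, so
\[
U_r(w_0)=\left(\tfrac16+o(1)\right)\xi^2\ge\delta\,d(b_*\|\tq).
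\]
Hence $(a_0,b_*)$ works, being feasible by (i).

For (v), set $\delta=0$. The minimizer satisfies $LA=Lu+U_r(\frac12+A)$, with $\zeta=(1+o(1))u$. Thus $A=u+(\frac23+o(1))u^2/L$, and (v) follows from $v_r(0)=2A^2+O(A^4)$.
\qed

\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

\emph{Appendix C: proof of Lemma~\ref{lem:branch}}---Under $P$, the record equals $1$ wherever $x=1$, and is uniformly random elsewhere.

(a) Condition $P$ on the chosen type of $x^n$, and on a value of $a$ nearest to $\frac12$. This event has probability $e^{-o(n)}$, which gives Eq.~\eqref{eq:dom} with $\omega=0$. Given any $x^n$, each record now has probability at most $2^{-n(1-\delta_0)}e^{o(n)}$, which gives Eq.~\eqref{eq:spread}. For the second statement, sum Eq.~\eqref{eq:dom} over the joint type, whose probability is at most $e^{-n\bar D+o(n)}$.

(b) Change a uniformly random set of zeros of $s^n$ into ones, choosing its size so that the new joint types converge to $(\delta,a')$. This operation does not depend on $x^n$. It maps the uniform distribution on a type class of records to another such distribution, so Eq.~\eqref{eq:spread} holds with the new $w$. For fixed $x^n$, it also maps the uniform distribution on the old conditional type class to that on the new one. The bound in Eq.~\eqref{eq:dom} is therefore multiplied by the ratio of their sizes,
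\[
e^{n(1-\delta)[h(a)-h(a')]+o(n)}=e^{n[\bar D(\delta,a')-\bar D(\delta,a)]+o(n)} .
\]

(c) Extend $\pi_n$ by drawing $y^n$ from $P(\cdot|x^n,s^n)$, conditioned on a joint type converging to $(\delta,a,b)$. The extension is bounded by $e^{n[\omega+\delta d(b\|3/4)]+o(n)}P$. Under it, the event $Z\le e^{n\theta}$ therefore has vanishing probability. On this joint type, $K$ is a constant $e^{n[i+h(w)]+o(n)}$. So for large $n$, the records with $Q(s^n)>e^{n\theta}/K$ have $\pi_n$-probability at least $\frac12$.

For each such record, some type class of $x^n$ carries at least a fraction $1/(n+1)$ of $Q(s^n)$. One type class $\cT'$ does so for a set $\mathcal A$ of these records with $\pi_n(\mathcal A)\ge1/(2n+2)$. Define
\[
\pi_n'(x^n,s^n):=\pi_n(s^n|\mathcal A)\,P(x^n|s^n,\,x^n\in\cT').
\]
This distribution satisfies Eq.~\eqref{eq:spread} with the same $w$. Moreover,
\[
\pi_n'(x^n,s^n)\le e^{n[J-h(w)]+o(n)}Ke^{-n\theta}P(x^n,s^n),
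\]
which is Eq.~\eqref{eq:dom} with $\omega'=J+i-\theta$. Its joint type is determined by $\cT'$ and the type of $s^n$, and converges along a subsequence.
\qed

\setcounter{equation}{0}
\renewcommand{\theequation}{D.\arabic{equation}}

\emph{Appendix D: proof of Theorem~\ref{thm:two}}---Fix an integer $m\ge2$ and put $c:=\ln(m+1)$. Let $\kappa\ge\max\{2c,R+1\}$ be an integer multiple of $\ln2$. Define $\kappa_0:=0$ and $\kappa_x:=\kappa m^{x-1}$ for $1\le x\le m$. For sequences, write $\kappa(x^n):=\sum_j\kappa_{x_j}$.

Use Eq.~\eqref{eq:family} with all three alphabets equal to $\{0,\ldots,m\}$. A letter $x<m$ produces $(s,y)=(x+1,x+1)$ with probability $e^{\kappa_x-\kappa_{x+1}}\le\frac12$, and $(s,y)=(x,0)$ otherwise. The letter $m$ always produces $(m,m)$. The block dimensions are
\[
|B_y|:=(m+1)e^{2(\kappa_m-\kappa_y)} .
\]
Put $\ell:=\ln|B_0|$ and $\Gamma:=\ell-r$. The letter $0$ with a uniformly random $G$ has Holevo information $\ell-2\kappa e^{-\kappa}$, while $\ln|B|\le\ell+c$. Therefore
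\begin{equation}\label{eq:cap2}
R\le\ell-1\le C(\cN)\le\ell+c,
\end{equation}
and the rates in the theorem have $-c\le\Gamma\le\kappa$.

We first bound $\Esp$. Given $p$, choose $x^n$ to maximize $p(x^n)e^{\kappa(x^n)}$, and call the maximum $\mu$. Then $\mu\ge e^{-nc}$. Set $s_j=y_j=\min\{x_j+1,m\}$. This triple of sequences has probability $\mu e^{-\kappa(s^n)}$. Any letter $x$ produces a record $s$ with probability at most $e^{\kappa_x-\kappa_s}$, so
\[
Q(s^n)\le e^{nc}\mu e^{-\kappa(s^n)},\qquad K(y^n)\le e^{n(c+\ell)-2\kappa(s^n)} .
\]
Keep only this triple in $\EE Z^{-\gamma}$, and put $\lambda:=\gamma/(1-\gamma)$. We obtain
\[
\frac{-\ln\EE Z^{-\gamma}}{1-\gamma}\le n(1+2\lambda)c+(1-2\lambda)\kappa(s^n)+n\lambda\ell .
\]
Since $\kappa(s^n)\ge n\kappa$, Lemma~\ref{lem:red}(a) gives, for $\lambda\ge\frac12$,
\[
\lambda\left[I_{1-\gamma}^\infty(\cN)-r\right]\le(1+2\lambda)c+(1-2\lambda)\kappa+\lambda\Gamma .
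\]
The right side is nonincreasing in $\lambda$. For $\lambda\le\frac12$, the left side is at most $(\Gamma+c)/2$, because $I_\alpha^\infty\le\ln|B|$. Hence
\begin{equation}\label{eq:sp2}
\Esp(\cN,r)\le\hf\Gamma+2c .
\end{equation}

For the lower bound on $E$, fix $\gamma:=\frac12(1-\frac1m)$ and $\Gamma':=\Gamma-c-(1+\gamma^{-1})\ln2$. Suppose $\Gamma'>0$, and define
\[
v_m:=0,\qquad v_k:=\gamma(\Gamma'+v_{k+1})\quad(0\le k<m).
\]
Let $p_k$ be uniform on $\{0,\ldots,k\}^n$, and let $p$ be the mixture of $p_0,\ldots,p_m$ with weights proportional to $e^{nv_k}$. The weight of $p_k$ lies between $e^{-n(v_0-v_k)}/(m+1)$ and $e^{-n(v_0-v_k)}$. Take $z=e^{n(r-v_0)}$ in Lemma~\ref{lem:red}(c). The component $p_m$ contributes at most $e^{-nv_0}$ to $\Phi$.

Under $p_k$ with $k<m$, the record lies in $\{0,\ldots,k+1\}^n$. The input $x^n=s^n$ then belongs to the support of $p_{k+1}$, and produces the record $s^n$ with probability at least $2^{-n}$. This bounds $Q(s^n)$ from below. Together with $K(y^n)\ge e^{n\ell-2\kappa(y^n)}$, it gives
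\[
\frac zZ\le(m+1)\,e^{-n(\Gamma+v_{k+1}-c-\ln2)+2\kappa(y^n)} .
\]
As $\kappa_x\le\kappa_{x+1}/m$, each letter $x<m$ satisfies $\EE\,e^{2\gamma\kappa_y}\le2$. Using $\min\{1,\sqrt{z/Z}\}\le(z/Z)^\gamma$, we see that $p_k$ contributes at most $(m+1)e^{-nv_0}$ to $\Phi$. Lemma~\ref{lem:red}(c) now gives
\[
E(\cN,r)\ge v_0=\frac{m-1}{m+1}\,(1-\gamma^m)\,\Gamma' ,
\]
and this lower bound is trivial if $\Gamma'\le0$. The coefficient of $\Gamma'$ exceeds $1-\eta$ for large $m$. Combined with Eqs.~\eqref{eq:cap2} and \eqref{eq:sp2}, this proves the theorem, with $c_\eta$ depending only on $m$.
\qed

\end{document}
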